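# On logarithmic concave measures with given marginals

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Prékopa [11, Theorem 8] showed that the marginals of a logarithmic concave density are logarithmic concave. In this paper we ask how much freedom is left to a logarithmic concave measure once its marginals are prescribed. The product of the marginals is always a solution, and for normal marginals there are many others. We prove that for most marginal densities, in the sense of Baire category, there is no other. For marginal densities on the line we give necessary and sufficient conditions for this uniqueness.

A probability measure $P$ on $R^n$, or a random vector with distribution $P$, is *logarithmic concave* if
$$P(\lambda A+(1-\lambda)B)\ge P(A)^\lambda P(B)^{1-\lambda}$$
for all compact $A,B$ and $0<\lambda<1$. We use the following results of Prékopa [11] and Borell [2] freely. These measures are exactly those having a logarithmic concave density on some affine subspace, possibly a point. Their class is closed under products, affine maps and weak limits. Integration over some of the variables preserves the logarithmic concavity of a function.

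Let $\mathcal L_n$ be the set of absolutely continuous logarithmic concave probability measures on $R^n$. With the total variation distance it is a complete metric space. Every $\mu\in\mathcal L_n$ has a density $e^{-V}$ with $V$ convex and lower semicontinuous, and $V(x)\ge c|x|-C$ for some $c,C>0$. We call $V$ the *potential* of $\mu$ and write $\Omega$ for the interior of $\{V<\infty\}$.

A *coupling* of $\mu_1,\dots,\mu_k$ is a measure on the product space with these marginals; it need not have a density. Borrowing a term from Furstenberg [7], we call $\mu_1,\dots,\mu_k$ *disjoint* if their product is their only logarithmic concave coupling.

**Theorem 1.** *Let $k\ge2$ and $n_1,\dots,n_k\ge 1$. The disjoint $k$-tuples form a dense $G_\delta$ set in $\mathcal L_{n_1}\times\dots\times\mathcal L_{n_k}$.*

Behind this theorem there is a division of $\mathcal L_n$ into two classes. A function $a:\Omega\to R$ will be called a *flex* of $\mu$ if
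$$V+\chi(a)\ \text{ is convex on }\Omega\text{ for every }\chi\in C^2(R)\text{ with }|\chi'|\le1,\ |\chi''|\le 1. \tag{1.1}$$
For smooth functions this means that along every line
$$|a''|+(a')^2\le V''. \tag{1.2}$$
We call $\mu$ *rigid* if all its flexes are constant, and *flexible* otherwise. Theorem 5 describes all logarithmic concave measures having a given rigid marginal. Theorem 6 reduces the disjointness of $k$ measures to that of pairs.

To state the result for pairs on the line, define the *lift* $\hat\mu$ of $\mu$ as the probability measure with density $e^{-t}$ on the epigraph $\{(x,t):t\ge V(x)\}$. We say that $V$ is *strongly convex* on an interval if $V(x)-cx^2$ is convex there for some $c>0$.

**Theorem 2.** *A measure $\mu\in\mathcal L_1$ is rigid if and only if its potential $V$ is strongly convex on no open subinterval of $\Omega$. For $\mu,\nu\in\mathcal L_1$ the following assertions hold.*

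a) *If both are flexible, they are not disjoint.*

b) *If $\mu$ is rigid, they fail to be disjoint exactly when $\nu$ is the distribution of some $\varphi(X)+Z$. Here $X$ has distribution $\mu$, the variable $Z$ is logarithmic concave and independent of $X$, and $\varphi:\Omega\to R$ is a nonconstant function such that $V-q\varphi$ is convex whenever $\mathsf Ee^{qZ}<\infty$.*

c) *If both are rigid, they fail to be disjoint exactly when $\hat\mu$ and $\hat\nu$ are affinely equivalent.*

Theorem 7 gives a counterpart of c) in all dimensions for rigid measures with finite exponential moments of all orders.

We have not found the question in the literature. The closest results concern equality and near equality in the Prékopa–Leindler inequality. By the theorem of Dubuc [5], the conditional distributions over the interior of a segment on which the marginal potential $V$ is affine are translates of one another. The sharp stability theorem of Figalli, van Hintum and Tiba [6], reproved and refined by Machado and Ramos [10], bounds their squared $L^1$ distance modulo translations by a multiple of the second difference of $V$.

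That bound corresponds to the term $(a')^2$ in (1.2), and by itself it does not force translates when $V''>0$ almost everywhere. The term $|a''|$ lets us obtain Dubuc's conclusion under a necessary and sufficient condition on the marginal. For example, let $r_1,r_2,\dots$ enumerate the rationals and let
$$V'(x)=\int_0^x\Big(1+\sum_j2^{-j}|s-r_j|^{-1/2}\Big)^{-1}ds .$$
After normalization $e^{-V}$ is a strictly logarithmic concave density, and $V''>0$ almost everywhere. Nevertheless it is rigid.

Some of our tools have earlier forms. Formulas for the second derivative of a marginal potential go back to Brascamp and Lieb [3], and the integrated form of (2.2) below is essentially that of Ball, Barthe and Naor [1]. The proof of Theorem 7 uses an argument of the Darmois–Skitovich type, see [9]. Equation (5.1) was studied in causal inference by Hoyer et al. [8] and by Zhang and Hyvärinen [13]. They assume three derivatives, which excludes the solutions that occur here.

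**2. Differential inequalities.** We first interpret (1.2) for nonsmooth functions. If $a$ is a flex, then $a=(V+a)-V$ is a difference of convex functions, hence locally Lipschitz. On a line $a'$ has locally bounded variation, $a''$ is a measure, and
$$(\chi(a))''=\chi'(a)\,a''+\chi''(a)(a')^2\,dt .$$

**Lemma.** *If $a$ is a flex, then along every line $|a''|\le V''$ and $(a')^2dt\le V''$ as measures. Consequently $a$ is constant on every segment of $\Omega$ which has no subsegment where $V$ is strongly convex.*

*Proof.* The choice $\chi(s)=\pm s$ gives the first inequality. Now take $\chi(s)=\cos(s-s_0)$. On the open set where $|a-s_0|<\eta<1$ we obtain
$$(\cos\eta)(a')^2dt\le V''+\eta|a''|\le(1+\eta)V''.$$
As $s_0$ varies, these sets cover the part of the line lying in $\Omega$. Letting $\eta\to0$ gives the second inequality.

If $a$ is not constant on a segment, its right derivative is nonzero at some interior point. By right continuity it is bounded away from zero on an interval, and $V$ is strongly convex there. ∎

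If $n=1$ and $V$ is strongly convex on an interval, a small smooth bump supported in that interval is a flex. Together with the Lemma this proves the first assertion of Theorem 2. The Lemma also shows, in every dimension, that $\mu$ is rigid if $V$ agrees on $\Omega$ with the maximum of finitely many affine functions.

The next theorem is the basis of the paper.

**Theorem 3.** *Let $e^{-H(x,y)}$ be a logarithmic concave probability density on $R^n\times R$, and let $\mu$ be its marginal on $R^n$. For $x\in\Omega$ let $Q(x,u)$ be the $u$-quantile of the conditional density $e^{V(x)-H(x,\cdot)}$. If $0<u<v<1$ and $\kappa=(v-u)\min(u,1-v)$, then*
$$\frac\kappa4\log\big(Q(x,v)-Q(x,u)\big) \tag{2.1}$$
*is a flex of $\mu$.*

*Proof.* First let $H$ be finite, smooth and convex on the whole space, and consider $e^{-H}$ on a strip $|y|\le r$ only. Normalization plays no role here, and we put $e^{-V(x)}=\int_{-r}^re^{-H(x,y)}dy$. We restrict $x$ to a line and treat it as a real variable. The function $Q(x,w)$ is smooth for $0\le w\le1$, and
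$$Q(x,0)=-r,\qquad Q(x,1)=r,\qquad V(x)=H(x,Q)-\log Q_w .$$
Put $p=1/Q_w$. Then $p_w=-H_y(x,Q)$, so $p$ is a positive concave function of $w$. Differentiating the expression for $V$ twice with respect to $x$, we find
$$V''=\rho-(pQ_{xx})_w,\qquad \rho=H_{xx}+2H_{xy}Q_x+H_{yy}Q_x^2+(pQ_{wx})^2 . \tag{2.2}$$
By convexity $\rho\ge(pQ_{wx})^2$. Since $Q_{xx}$ vanishes at $w=0$ and $w=1$, integration gives
$$\int_0^1\rho=V'',\qquad pQ_{xx}=\int_0^w\rho-wV''.$$
Hence
$$\int_0^1(pQ_{wx})^2dw\le V'',\qquad |pQ_{xx}|\le V''. \tag{2.3}$$

Let $L=Q(x,v)-Q(x,u)=\int_u^vdw/p$ and $M=\max_wp$. Then $L\ge(v-u)/M$, and concavity gives $p\ge M\min(u,1-v)$ on $[u,v]$. Thus $1/(pL)$ is a probability density on $[u,v]$ bounded by $1/\kappa$. Jensen's inequality and (2.3) yield
$$\Big(\frac{L'}L\Big)^2=\Big(\int_u^v pQ_{wx}\frac{dw}{pL}\Big)^2\le\frac{V''}\kappa,\qquad \frac{|L''|}L\le\frac{2V''}\kappa .$$
It follows that $|(\log L)''|+((\log L)')^2\le4V''/\kappa$. As $\kappa/4<1$, the function (2.1) satisfies (1.2), and therefore (1.1).

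In the general case we may replace $H$ by its lower semicontinuous hull, since this changes at most two of its values over each $x\in\Omega$. Then $H=\sup_i\ell_i$ for a sequence of affine functions, in which we can take $\ell_1=cy-C$ and $\ell_2=-cy-C$ with $c>0$. For integers $r\ge2$ apply the first part to
$$H_r=\frac1r\log\sum_{i\le r}e^{r\ell_i}\qquad\text{on } |y|\le r .$$
We have $H_r\to H$ pointwise and $e^{-H_r}\le e^{C-c|y|}$. Hence for every $x\in\Omega$ the marginal potentials and the conditional distribution functions converge. The limiting distribution function is continuous, and strictly increasing where its values lie in $(0,1)$, so the quantiles converge too. The convexity in (1.1) is preserved by pointwise limits. ∎

**Remark.** For instance, if $f$ is the marginal density and $L$ the conditional interquartile range, then both $fL^{1/32}$ and $fL^{-1/32}$ are logarithmic concave on $\Omega$. The choice $\chi=0$ in (1.1) gives back the logarithmic concavity of $f$.

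**3. Couplings of flexible and of rigid measures.** For flexible measures the product can be perturbed.

**Theorem 4.** *Two flexible measures $\mu\in\mathcal L_n$, $\nu\in\mathcal L_m$ are never disjoint.*

*Proof.* Let $V,W$ be the potentials and $a,b$ nonconstant flexes. Put
$$A=\arctan a-\int\arctan a\,d\mu,\qquad B=\arctan b-\int\arctan b\,d\nu.$$
For small $\varepsilon>0$ the function
$$e^{-V(x)-W(y)}\big(1+\varepsilon A(x)B(y)\big) \tag{3.1}$$
is the density of a coupling different from the product. It has the form $e^{-V-W-\Phi(a,b)}$, where $\Phi$ is smooth. If $\varepsilon$ is small enough, the first and second partial derivatives of $\Phi$ are at most $1/3$ in absolute value. Along any line the chain rule and the Lemma give
$$(\Phi(a,b))''\ge-\tfrac13\big(|a''|+|b''|+(|a'|+|b'|)^2dt\big)\ge-V''-W''.$$
So (3.1) is logarithmic concave. ∎

We say that a random vector $Y$, or its distribution, has *light tails* if $\mathsf Ee^{\langle q,Y\rangle}<\infty$ for every $q$.

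**Theorem 5.** *Let $X$ have a rigid distribution $\mu\in\mathcal L_n$, and let $Y$ be a random vector in $R^m$. Then $(X,Y)$ is logarithmic concave if and only if*
$$Y=\varphi(X)+Z, \tag{3.2}$$
*where $Z$ is logarithmic concave and independent of $X$, and $\varphi:\Omega\to R^m$ satisfies*
$$V-\langle q,\varphi\rangle\ \text{ is convex on }\Omega\text{ whenever }\ \mathsf Ee^{\langle q,Z\rangle}<\infty. \tag{3.3}$$
*If this is the case and $Y$ has light tails, then $\varphi$ is affine.*

*Proof.* Suppose first that $(X,Y)$ has a logarithmic concave density, with potential $H$. For $x\in\Omega$ let $\varphi(x)$ be the mean of the conditional density $e^{V(x)-H(x,\cdot)}$.

Given a unit vector $\theta\in R^m$, integrate over the directions in $R^m$ orthogonal to $\theta$ and apply Theorem 3. Since $\mu$ is rigid, no difference of two conditional quantiles of $\langle\theta,Y\rangle$ depends on $x$. Hence the conditional distribution of $\langle\theta,Y-\varphi(x)\rangle$ does not depend on $x$. A measure is determined by its one-dimensional projections, so the same is true of $Y-\varphi(x)$.

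This proves (3.2). If $U$ is the potential of $Z$, we have
$$H(x,y)=V(x)+U(y-\varphi(x))\qquad(x\in\Omega,\ y\in R^m). \tag{3.4}$$
Indeed, for fixed $x$ both sides are convex and lower semicontinuous in $y$ and agree almost everywhere. Integrating $e^{\langle q,y\rangle-H(x,y)}$ with respect to $y$, we obtain (3.3) from Prékopa's theorem.

If $(X,Y)$ is logarithmic concave but has no density, apply this to $(X,Y+\varepsilon G)$, where $G$ is an independent standard normal vector. The function $\varphi(X)=\mathsf E(Y|X)$ is the same for all $\varepsilon>0$. Put $Z=Y-\varphi(X)$. Then $Z+\varepsilon G$ is logarithmic concave and independent of $X$, and letting $\varepsilon\to0$ shows the same for $Z$. The vectors $q$ admitted in (3.3) are the same for $Z$ and $Z+\varepsilon G$, so (3.3) holds.

For the converse we may assume, by the same approximation, that $Z$ has a potential $U$. Let $U^*$ be its Legendre transform, which is finite near the origin. By [12, Corollary 12.2.2],
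$$V(x)+U(y-\varphi(x))=\sup_q\big[V(x)-\langle q,\varphi(x)\rangle+\langle q,y\rangle-U^*(q)\big],$$
where $q$ runs over the interior of $\{U^*<\infty\}$. For these $q$ the function $U(z)-\langle q,z\rangle$ grows at least linearly, so $\mathsf Ee^{\langle q,Z\rangle}<\infty$. By (3.3) the supremum is convex.

Finally, if $Y$ has light tails, so has $Z$ by independence. Then (3.3) holds for all $q$, which forces $\varphi$ to be affine. ∎

**Remark.** The representation (3.2) characterizes rigidity. If $\mu$ is flexible, take the standard normal distribution for $\nu$ in (3.1). The conditional densities of $Y$ are not all equal, and they all lie between two positive multiples of $e^{-y^2/2}$. So they are not translates of one another.

Theorems 4 and 5 contain assertions a) and b) of Theorem 2.

**Theorem 6.** *Let $(X_1,\dots,X_k)$ be logarithmic concave. Suppose that each $X_i$ has a density and that all but at most one have rigid distributions. If the $X_i$ are pairwise independent, then they are independent. Consequently, arbitrary measures $\mu_i\in\mathcal L_{n_i}$ $(i=1,\dots,k)$ are disjoint if and only if every two of them are.*

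*Proof.* Let $X_i$ be rigid, and let $Y$ consist of the other vectors. Pairwise independence makes $\mathsf E(Y|X_i)$ constant. So $\varphi$ in (3.2) is constant, and $X_i$ is independent of $Y$. This holds for at least $k-1$ indices, which gives independence.

If the $\mu_i$ are pairwise disjoint, at most one of them is flexible by Theorem 4, and the first assertion applies. Conversely, a logarithmic concave coupling of two of them can be multiplied by the remaining measures. ∎

**4. Light tails and the proof of Theorem 1.** A measure $\pi\in\mathcal L_d$, $d\ge1$, is a *direct factor* of $\mu$ if $\mu$ is affinely equivalent to $\pi$ or to a product $\pi\otimes\pi'$. In the next theorem any block of coordinates may be empty.

**Theorem 7.** *Let $(X,Y)$ be a logarithmic concave coupling of rigid measures $\mu\in\mathcal L_n$, $\nu\in\mathcal L_m$, and suppose that $\nu$ has light tails. Then in suitable affine coordinates $Y=(X_*,Y_0)$, where $X_*$ is an affine function of $X$ and $Y_0$ is independent of $X$.*

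*If $\mu$ has light tails too, then in suitable affine coordinates also $X=(X_*,X_0)$, and $X_*,X_0,Y_0$ are independent. Thus two rigid measures with light tails are disjoint if and only if they have no common direct factor.*

*Proof.* We may assume that $X,Y$ are centred and that $Y$ has covariance matrix $\mathrm{Id}$. By Theorem 5, $Y=P+Z$, where $P$ is a linear function of $X$ and $Z$ is independent of $X$. Both summands are centred and have light tails.

The vector $(Y,P)$ is logarithmic concave. Theorem 5, now applied to $\nu$, gives $P=BY+Z_1$ with a matrix $B$ and with $Z_1$ independent of $Y$. Taking covariances, we find
$$B=\operatorname{Cov}P,\qquad \mathrm{Id}-B=\operatorname{Cov}Z .$$
So $B$ is symmetric with eigenvalues in $[0,1]$.

Let $\Lambda$ denote the logarithm of the Laplace transform. Computing $\mathsf Ee^{\langle t,Y\rangle+\langle s,P\rangle}$ in two ways, we get
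$$\Lambda_P(t+s)+\Lambda_Z(t)=\Lambda_Y(t+Bs)+\Lambda_{Z_1}(s).$$
The mixed derivatives give a relation between Hessian matrices:
$$\Lambda_P''(t+s)=\Lambda_Y''(t+Bs)\,B . \tag{4.1}$$
The left side is symmetric, so every $\Lambda_Y''(t)$ commutes with $B$. Hence the components of $Y$ in the eigenspaces of $B$ are independent.

With $s=-t$, (4.1) becomes $B=\Lambda_Y''(t-Bt)B$. Therefore a component belonging to an eigenvalue in $(0,1)$ is standard normal. Any coordinate of such a component would be a nonconstant flex of $\nu$, so there is no such eigenvalue. Thus $B$ is an orthogonal projection. The vector $P$ lies in its range and $Z$ in its kernel, which proves the first assertion.

If $\mu$ has light tails, Theorem 5 also gives $X=A_1X_*+A_2Y_0+X_0$, with $X_0$ centred and independent of $Y$. Here $A_2=0$, because $X$ and $Y_0$ are uncorrelated. Write $X_*=NX$ with a matrix $N$. Conditional expectation with respect to $X_*$ shows that $NA_1=\mathrm{Id}$, and then $NX_0=0$. The decomposition $R^n=\operatorname{im}A_1\oplus\ker N$ supplies the required coordinates.

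Conversely, identifying a common direct factor and taking the remaining factors independent gives a logarithmic concave coupling other than the product. ∎

*Proof of Theorem 1.* By Theorem 6 it is enough to treat $k=2$. Let $F_j$ be the set of pairs having a logarithmic concave coupling whose Prokhorov distance from the product is at least $1/j$. Couplings of a convergent sequence of pairs form a tight family, and weak limits preserve logarithmic concavity. Hence $F_j$ is closed, and the disjoint pairs form a $G_\delta$ set.

To prove density, write the potential of a given $\mu$ as $\sup_i\ell_i$ with affine $\ell_i$. We can arrange that the maximum of the first few is $c\max_i|x_i|-C$ with $c>0$. Let $\mu_r$ have density proportional to $\exp(-\max_{i\le r}\ell_i)$ on the Euclidean ball $|x|\le r$. Then $\mu_r\to\mu$ by dominated convergence.

The measure $\mu_r$ is rigid and has light tails, and for large $r$ its potential is not constant on the ball. It has no direct factor of lower dimension, because the boundary of a ball contains no segment. Approximate a given $\nu$ by $\nu_r$ in the same way. By Theorem 7, $\mu_r$ and $\nu_r$ are disjoint unless they are affinely equivalent.

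In the latter case their potentials have the same oscillation on the supports. Multiplying one potential by $1+\varepsilon$ and normalizing then gives a disjoint pair, arbitrarily near to $(\mu_r,\nu_r)$. ∎

**5. Rigid measures on the line.** It remains to prove Theorem 2 c), where nothing is assumed about the tails. New couplings now appear. If $\xi_1,\xi_2,\xi_3$ are independent standard exponential variables, then $(\xi_1,\xi_1-\xi_2)$ and $(\xi_1-\xi_3,\xi_2-\xi_3)$ have logarithmic concave densities and rigid marginals.

Let $V,W$ be the potentials of $\mu,\nu$, and let $I,J$ be the interiors of their domains. Comparison of densities shows that the affine equivalences of $\hat\mu$ with $\hat\nu$ are exactly the maps
$$(x,t)\mapsto(\lambda x+\sigma t+c,\ t+c'),\qquad\lambda\ne0,$$
which carry the epigraph of $V$ onto that of $W$. In particular, affinely equivalent measures have affinely equivalent lifts.

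*Proof of Theorem 2* c). Suppose that such a map exists. The lift $\hat\mu$ is the distribution of $(X,V(X)+\xi)$, where $X$ has distribution $\mu$ and $\xi$ is an independent standard exponential variable. Put
$$Y=\lambda X+\sigma(V(X)+\xi)+c.$$
Then $(X,Y)$ is a logarithmic concave coupling of $\mu$ and $\nu$. It differs from the product unless $\lambda x+\sigma V(x)$ is constant on $I$.

In that exceptional case $\nu$ is an affine image of the exponential distribution, so both epigraphs are angular regions. As $V$ is affine on $I$, the measure $\mu$ is such an image too. We can then take for $Y$ an affine function of $X$.

Conversely, let $(X,Y)$ be a logarithmic concave coupling of the rigid measures $\mu,\nu$ other than the product. If it has no density, it is concentrated on a line, and $\mu,\nu$ are affinely equivalent. Otherwise let $H$ be its potential. By (3.4), applied in both directions,
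$$H(x,y)=V(x)+U(y-\varphi(x))=W(y)+T(x-\psi(y))\qquad(x\in I,\ y\in J). \tag{5.1}$$
Here $U,T$ are potentials and $\varphi,\psi$ are nonconstant. By (3.3) there is an $\varepsilon>0$ such that
$$V\pm\varepsilon\varphi\quad\text{and}\quad W\pm\varepsilon\psi\quad\text{are convex.} \tag{5.2}$$
So $\varphi$ and $\psi$ are differentiable outside countable sets, and their one-sided derivatives are continuous at every point of differentiability.

Let $K,D,D'$ be the interiors of the domains of $H,U,T$. Then
$$K=\{x\in I,\ y-\varphi(x)\in D\}=\{y\in J,\ x-\psi(y)\in D'\}.$$
Differentiating (5.1) and eliminating $T'$, we get almost everywhere in $K$
$$\big(1-\varphi'(x)\psi'(y)\big)\,U'(y-\varphi(x))=W'(y)-\psi'(y)V'(x). \tag{5.3}$$

Let $S$ be the set of points $z$ with $U(z)<\infty$ which have no neighbourhood where $U$ is finite and affine. Define $S'$ from $T$ in the same way. Both sets are nonempty, since a potential cannot be affine on the whole line.

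Call an open interval $I_0\subset I$ *active* if $\varphi'$ has constant sign and is bounded away from zero on it. Define active intervals for $\psi$ likewise. They exist because $\varphi$ and $\psi$ are nonconstant.

*Step 1. If $I_0$ is active and $z\in S$, then $z+\varphi(I_0)\subset J$, and there is a number $z'$ such that on $I_0$*
$$x-\psi(z+\varphi(x))=z',\qquad W(z+\varphi(x))-V(x)=\text{const}. \tag{5.4}$$

Since $U(z)<\infty$, the open interval $z+\varphi(I_0)$ lies in the closure of $J$, hence in $J$. The second equality in (5.4) follows from the first and (5.1).

If $z$ is an endpoint of $D$, the points $(x,z+\varphi(x))$ belong to the domain of $H$ but not to $K$. So $x-\psi(z+\varphi(x))$ is always an endpoint of $D'$, and by continuity it is constant.

Now let $z\in D$. For all but countably many $x_0\in I_0$, the function $\varphi$ is differentiable at $x_0$ and $\psi$ is differentiable at $y_0=z+\varphi(x_0)$. Since $x-\psi(z+\varphi(x))$ is locally Lipschitz, it suffices to show that $\varphi'(x_0)\psi'(y_0)=1$ at such points.

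Suppose not. Near $(x_0,y_0)$ the factor $1-\varphi'(x)\psi'(y)$ is then bounded away from zero, and all derivatives in (5.3) are bounded. By (5.2) the increments of $\varphi'$ are at most $1/\varepsilon$ times those of $V'$ in absolute value. Choose $\eta>0$ small. For almost all $x_1<x_2$ near $x_0$, (5.3) gives
$$|U'(y-\varphi(x_2))-U'(y-\varphi(x_1))|\le C\big(V'(x_2)-V'(x_1)\big)$$
for almost all $y$ with $|y-y_0|<\eta$. Put $h(t)=U(y_0+\eta-t)-U(y_0-\eta-t)$. Integration with respect to $y$ yields
$$|h(\varphi(x_2))-h(\varphi(x_1))|\le2\eta C\big(V'(x_2)-V'(x_1)\big). \tag{5.5}$$

For almost all $t$ with $|t-\varphi(x_0)|<\eta/2$, the number $-h'(t)$ is at least the $U''$-measure of $(z-\eta/2,z+\eta/2)$. This measure is positive because $z\in S$. As $I_0$ is active, the left side of (5.5) is at least a fixed positive multiple of $x_2-x_1$. So $V$ is strongly convex near $x_0$, contrary to the rigidity of $\mu$.

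Since $\nu$ is rigid too, Step 1 also holds with the roles of $x$ and $y$ exchanged.

*Step 2. Each of $S$ and $S'$ consists of one point.*

Suppose that $z_1<z_2$ belong to $S$, and let $I_0$ be active. Differentiating (5.4), we get $W'(z_i+\varphi(x))\varphi'(x)=V'(x)$ for $i=1,2$ and almost all $x\in I_0$. Thus $W'$ has the same value at the two ends of $\varphi(x)+[z_1,z_2]$. By convexity and the overlapping of these intervals, $W$ is affine on
$$J_1=\varphi(I_0)+[z_1,z_2]\subset J .$$
By (5.2) so is $\psi$.

Now (5.4) shows that $\varphi$ and $V$ are affine on $I_0$. If $\varphi$ has slope $c$ there, then $\psi$ has slope $1/c$ on $J_1$, so $J_1$ is active. The corresponding numbers $z_1',z_2'$ have distance $d=(z_2-z_1)/|c|$. For $x\in I_0$ and small $s$, (5.1) gives
$$T(z_i'+s)=V(x+s)-W(z_i+\varphi(x))+U(z_i-cs).$$
Hence $z_1',z_2'\in S'$.

Apply the same reasoning to $J_1$ and $z_1',z_2'$. It shows that $V$ and $\varphi$ are affine on the following subinterval of $I$:
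$$\psi(J_1)+\operatorname{conv}\{z_1',z_2'\}=I_0+[-d,d].$$
This larger interval is active, with the same slope $c$. Repeating the argument, we find that $V$ is affine on the whole line, which is impossible. The proof for $S'$ is the same.

*Step 3. The lifts are affinely equivalent.*

Adding constants to $\varphi$ and $\psi$, we can assume $S=S'=\{0\}$. Then each of $U,T$ is either affine on a half-line ending at $0$ and infinite elsewhere, or finite everywhere and affine on both sides of $0$. In Step 1 an endpoint of $D$ produced an endpoint of $D'$, and conversely. So $U$ and $T$ are of the same kind.

In the first case multiply $X$ and $Y$ by nonzero constants so that $U(z)=T(z)=z$ for $z\ge0$. Both partial derivatives of $H$ are then $1$ on $K$, so $H=x+y+\text{const}$ there. By (5.1), the vectors $(X,H(X,Y))$ and $(Y,H(X,Y))$ have distributions $\hat\mu$ and $\hat\nu$. Both are invertible affine images of $(X,Y)$, as required.

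In the second case $K=R^2$. After scaling we have, up to additive constants,
$$T(z)=z_+-\alpha z,\qquad U(z)=z_+-\beta z,\qquad 0<\alpha,\beta<1,$$
where $z_+=\max(z,0)$. So $\nabla H+(\alpha,\beta)\in\{0,1\}^2$ almost everywhere. The function $H$ is the supremum of its tangent planes at these points, whence
$$H(x,y)=\max_{i,j\in\{0,1\}}(c_{ij}+ix+jy)-\alpha x-\beta y,\qquad -\infty\le c_{ij}<\infty.$$
By (5.1), $V$ differs by a constant from
$$\min_yH=(1-\beta)\max(c_{00},c_{10}+x)+\beta\max(c_{01},c_{11}+x)-\alpha x,$$
and there is a similar formula for $W$.

If some $c_{ij}=-\infty$, then $V$ and $W$ have one corner each. Their epigraphs are angular regions with both edges rising, and a map of the required form carries one onto the other.

If all $c_{ij}$ are finite, put $d=c_{10}+c_{01}-c_{00}-c_{11}$. Replacing $X$ by $-X$ changes the sign of $d$, so we can assume $d\ge0$. After translations and up to additive constants,
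$$V(x)=(1-\beta)x_++\beta(x-d)_+-\alpha x,\qquad W(y)=(1-\alpha)y_++\alpha(y-d)_+-\beta y.$$
Both epigraphs have the vertices $(0,0)$ and $(d,(1-\alpha-\beta)d)$. The map
$$(x,t)\mapsto\Big(\frac{\alpha(1-\alpha)x+(\beta-\alpha)t}{\beta(1-\beta)},\ t\Big)$$
fixes these points. It sends the directions $(-1/\alpha,1)$ and $(1/(1-\alpha),1)$ of the unbounded edges to $(-1/\beta,1)$ and $(1/(1-\beta),1)$. Thus it carries the first epigraph onto the second. ∎

**6. Further consequences.** The normal distribution provides a test for rigidity.

**Theorem 8.** *A measure $\mu\in\mathcal L_n$ is disjoint from the standard normal distribution on the line if and only if it is rigid and none of its one-dimensional projections is normal. For $n=1$ this holds exactly when the potential of $\mu$ is nowhere strongly convex.*

*Proof.* Rigidity is necessary by Theorem 4. A normal projection, suitably standardized, gives a coupling other than the product.

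If $\mu$ is rigid, Theorem 5 shows that every logarithmic concave coupling with a normal $Y$ has the form $Y=\langle\theta,X\rangle+Z$, with $Z$ independent of $X$. By Cramér's theorem [4], independent summands of a normal variable are normal or constant. So $\theta=0$ unless $\mu$ has a normal projection. For $n=1$ a rigid measure is not normal, and Theorem 2 gives the last assertion. ∎

Two consequences for uniform distributions deserve mention; for these, Dubuc's theorem could replace Theorem 3. First, suppose that all coordinates of a logarithmic concave vector are uniform on $[0,1]$. By Theorems 6 and 7 they fall into independent groups, within which any two coordinates are equal or have sum $1$.

Second, logarithmic concave measures cannot always be glued along a common marginal. The uniform distributions on the unit disc and on its upper half have the same first marginal. Yet there is no logarithmic concave $(X,Y,Y')$ for which $(X,Y)$ and $(X,Y')$ have these two distributions. Indeed, they are disjoint by Theorem 7, whereas the two vectors share the coordinate $X$.

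One case is left without a geometric criterion: two rigid measures, not both on the line, neither of which has light tails. Theorem 5 still describes all their logarithmic concave couplings, but we do not know an analogue of Theorem 2 c) for them.
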